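# Derivative-free global optimization under a one-sided curvature bound: the worst-case cost of finding a certificate

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous function $f$ is to be minimized over a polytope in $\mathbb R^n$ from its values, given only that $f-K\|x\|^2$ is concave. Let $m$ be the least number of evaluations which, if placed with full knowledge of $f$, prove that the best of them is within $\varepsilon\ge0$ of the global minimum. An algorithm is presented which always finds such a certificate with at most $(Cm/n)^{\lceil n/2\rceil}$ evaluations. Conversely, on every polytope, for all large $m$ and sufficiently small $\varepsilon$, every algorithm, even a randomized one, needs $(cm/n)^{\lceil n/2\rceil}$ evaluations for some such $f$. The constants $c$ and $C$ are absolute. It is thus possible to stay within a constant factor of $m$, for all functions and accuracies, exactly when $n\le2$. If the curvature bound also holds with $\theta K$, $\theta<1$, the same algorithm stays within a factor $C_n(1-\theta)^{-n/2}$ of $m$ on a box. On cubes of dimension $n\ge4$, a loss which is polynomial in $1/(1-\theta)$, and in $1/\varepsilon$, is unavoidable.

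**Keywords** Derivative-free optimization · Error certificates · Weighted Delaunay triangulation · Instance optimality · Upper Bound Theorem

## 1 Introduction

This paper determines how many function evaluations are needed, relative to the fewest that could possibly suffice, to solve the problem

$$\text{minimize } f(x)\ \text{ with }\ x\in L=\{x \mid Ax\le b\}\tag{1}$$

to a guaranteed accuracy $\varepsilon\ge0$. The polytope $L\subset\mathbb R^n$ is bounded and has nonempty interior. All that is known about the continuous function $f$ is a constant $K>0$ such that

$$f(x)-K\|x\|^2\ \text{ is concave on } L.\tag{2}$$

Condition (2) holds if $f$ is twice differentiable with $\lambda_{\max}(\nabla^2f)\le2K$. It is preserved by pointwise minima. It therefore also holds for nonsmooth objectives such as the squared distance to a finite set, whose curvature equals the bound almost everywhere.

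The oldest rigorous methods of global optimization, due to Piyavskii [17] and Shubert [18], use a Lipschitz constant to build a lower envelope of $f$ from the available data. Envelopes based on curvature were used by Brent [6] in one dimension, and by Breiman and Cutler [5] when gradients are available. Beyhaghi, Cavaglieri and Bewley [4] gave a derivative-free method for (1) which subtracts from an interpolant a quadratic uncertainty function on each simplex of a Delaunay triangulation. They proved convergence. Their stated goal, that of using as few evaluations as possible, is the question taken up here.

Bounds over the whole class (2) say little about this question, since they are governed by nearly constant functions. A finer benchmark is the size $m$ of the smallest *certificate* for the function at hand, that is, the smallest set of evaluations proving that the required accuracy has been reached. In one dimension, Danilin [8] and Hansen, Jaumard and Lu [13] showed that Piyavskii's method is within an absolute constant factor of this benchmark. In higher dimensions, Bachoc, Cesari and Gerchinovitz [2] characterized the cost of certified Lipschitz optimization up to a logarithmic factor; see also Zhao [19]. The lower bound of [2] needs a margin between the true and the assumed constant, and degenerates as the margin closes. A related competitive analysis, for the approximation of convex curves, is given in [9]. We know of no multivariate analogue of [8,13] for derivative-free minimization that holds for every admissible function.

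For the class (2), we show that the answer is governed by McMullen's Upper Bound Theorem [15]. In [4], that theorem measures the overhead of enumerating a triangulation. Here it determines the number of *function evaluations*. With $\nu=\lceil n/2\rceil$, the results are as follows.

- One algorithm uses at most $(Cm/n)^\nu$ evaluations, for every $L$, $f$ and $\varepsilon$ (Theorem 1). For $n\le2$ it is within an absolute constant factor of $m$.
- If (2) also holds with $\theta K$, $\theta<1$, and $L$ is a box or any simple polytope, the algorithm uses at most $C_n(1-\theta)^{-n/2}m$ evaluations (Theorem 2).
- On every $L$, for large $m$ and for $\varepsilon$ small depending on $m$, no algorithm improves on $(cm/n)^\nu$ in the worst case (Theorem 3). In three dimensions, a certificate of size $m$ can thus cost of order $m^2$ evaluations to find.
- On cubes with $n\ge4$, a polynomial gap already occurs at accuracies polynomial in $1/m$ (Theorem 4). No algorithm is then within a polylogarithmic factor in $1/\varepsilon$ of the benchmark.

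Only evaluations are counted, and exact arithmetic is assumed.

Section 2 identifies certificates with coverings by balls. Section 3 presents and analyzes the algorithm, and Sect. 4 treats the case of a margin in $K$. Sections 5 and 6 prove the two lower bounds, and Sect. 7 summarizes the results and their limits.

## 2 Characterizing the certificates

Dividing $f$ and $\varepsilon$ by $K$, we take $K=1$. Denote by $\mathcal F$ the class of continuous functions satisfying (2), and write $f^*=\min_Lf$. Faces of $L$ are nonempty and include $L$ itself. The smallest face containing $x$ is denoted $F(x)$.

Let $x=\sum_i\lambda_iy_i$ be a convex combination of points of $L$. Only points of $F(x)$ can carry positive weight. For every $z\in\mathbb R^n$,

$$\sum_i\lambda_i\|y_i-z\|^2=\sum_i\lambda_i\|y_i-x\|^2+\|x-z\|^2.\tag{3}$$

Taking $z=0$ shows that every $f\in\mathcal F$ satisfies

$$f(x)\ge\sum_i\lambda_i\big(f(y_i)-\|y_i-x\|^2\big).\tag{4}$$

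When the $y_i$ are the vertices of a simplex, the right side is the linear interpolant minus the local uncertainty function of [4].

**Definition 1** Consider finitely many points $y_i\in L$, including all vertices of $L$, with values $w_i$. Their **envelope** is

$$\ell(x)=\max\Big\{\sum_i\lambda_i\big(w_i-\|y_i-x\|^2\big)\ \Big|\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iy_i=x\Big\}.\tag{5}$$

The graph of $\ell-\|x\|^2$ is the upper convex hull of the points $(y_i,w_i-\|y_i\|^2)$. Thus $\ell\in\mathcal F$ and $\ell(y_i)\ge w_i$, and by (4), $\ell$ is the smallest function with these two properties. The faces of the upper hull project to the **cells** of a weighted Delaunay subdivision of $L$. On each cell, $\ell$ is a quadratic with Hessian $2I$.

The next two lemmas adapt to a polytope the classical duality between such subdivisions and unions of balls [1,10].

**Lemma 1** *Define $\psi(x)=\max_{y_i\in F(x)}\big(w_i-\|x-y_i\|^2\big)$. Then $\min_L\ell=\min_L\psi$.*

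*Proof* By (5), $\ell\le\psi$. Let $x$ minimize $\ell$, and let $y_i\in F(x)$. For small $t>0$, the point $y'=x-t(y_i-x)$ lies in $L$, and $x=(ty_i+y')/(1+t)$. Applying (4) to $\ell$, and using $\ell(y')\ge\ell(x)$, gives

$$\ell(x)\ge w_i-(1+t)\|x-y_i\|^2.$$

Letting $t\to0$ gives $\ell(x)\ge\psi(x)$. □

**Definition 2** A finite nonempty set $S\subset L$ is an **$\varepsilon$-certificate** for $f$ if every $g\in\mathcal F$ which agrees with $f$ on $S$ satisfies $g^*\ge\min_Sf-\varepsilon$. The least size of such a set is denoted $m(f,\varepsilon)$. A family of closed balls with centers in $L$ **covers $L$ facewise** if each $x\in L$ lies in a ball whose center is in $F(x)$.

**Lemma 2** *A finite set $S$ is an $\varepsilon$-certificate for $f\in\mathcal F$ if and only if the balls with centers $y\in S$ and squared radii $f(y)-\min_Sf+\varepsilon$ cover $L$ facewise.*

*Proof* Suppose that a vertex $v$ is not in $S$. Then the covering condition fails at $v$. Also, $S$ is not a certificate: take for $g$ the minimum of $f$ and an affine function which exceeds $f$ on $S$ and is very negative at $v$.

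If $S$ contains all vertices, the envelope of the data is the smallest member of $\mathcal F$ agreeing with $f$ on $S$. The claim then follows from Lemma 1. □

The analysis of the algorithm passes through a second measure of complexity.

**Definition 3** A finite nonempty set $Z\subset\mathbb R^n$ is a **set of wells** for a face $F$ if

$$f(x)-f^*+\varepsilon\ge\operatorname{dist}(x,Z)^2\qquad\forall x\in F.\tag{6}$$

Let $H_F$ be the least size of such a set, and let $H(f,\varepsilon)=\sum_FH_F$.

**Lemma 3** *If $m=m(f,\varepsilon)$ is finite, then $H(f,\varepsilon)\le2^{n+2}\binom{m+1}{\nu}$.*

*Proof* Let $\ell$ be the envelope of a smallest certificate, so that $f\ge\ell\ge f^*-\varepsilon$. For each cell $\Delta$, let $z_\Delta$ minimize $\ell$ on $\Delta$. Since $\Delta$ is convex and $\ell$ has Hessian $2I$ there,

$$f(x)\ge\ell(z_\Delta)+\|x-z_\Delta\|^2\ge f^*-\varepsilon+\|x-z_\Delta\|^2\qquad\forall x\in\Delta.$$

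Each face $F$ is a union of cells of its own dimension, whose points $z_\Delta$ therefore form a set of wells for $F$. No cell is used for two faces, so $H$ is at most the number of cells.

Adding one point far below the lifted data gives an $(n+1)$-polytope with at most $m+1$ vertices, and each cell is the projection of one of its proper faces. By the Upper Bound Theorem [15], this polytope has no more faces than the cyclic $(n+1)$-polytope with $m+1$ vertices. The latter has at most $2\binom{m+1}{\nu}$ facets, each a simplex with fewer than $2^{n+1}$ nonempty faces. □

## 3 Finding a certificate

The algorithm below combines the minimization of the envelope with farthest-point insertion [12]. The combination prevents it from spending evaluations on every length scale around a well, a role played in mesh generation by compressed quadtrees [3].

**Algorithm 1** *Given $L$ and $\varepsilon\ge0$, proceed as follows:*

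0. *Evaluate $f$ on the set $S^0$ of vertices of $L$. Set $k=0$.*
1. *With $f^k=\min_{S^k}f$, define the **depth** and the **spacing** at $x\in L$ by*
$$d^k(x)=\min_{y\in S^k\cap F(x)}\big(\|x-y\|^2-f(y)+f^k\big),\qquad r^k(x)=\operatorname{dist}\big(x,S^k\cap F(x)\big).$$
2. *If $\max_Ld^k\le\varepsilon$, stop and return the best point of $S^k$.*
3. *Otherwise, let $x_k$ maximize the **search function** $s^k=d^k+(r^k)^2$ over the **admissible** set $\{x\in L \mid d^k(x)\ge\varepsilon\}$.*
4. *Evaluate $f(x_k)$, set $S^{k+1}=S^k\cup\{x_k\}$, increment $k$, and return to step 1.*

Passing to a smaller face removes points from the minima in step 1. Hence $d^k$ and $r^k$ are upper semicontinuous, and the maxima exist. By Lemma 2, the algorithm stops exactly when $S^k$ is an $\varepsilon$-certificate.

### 3.1 Separation of the datapoints

Write $\gamma_k=f^k-f^*$ and $\sigma_k=s^k(x_k)$.

**Lemma 4** *The functions $d^k-\gamma_k$, $d^k$ and $r^k$, and the numbers $\sigma_k$, are nonincreasing in $k$. Moreover, $\sigma_k>0$ and*

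$$\gamma_k\le\sigma_k,\qquad r^k(x_k)^2\le\sigma_k\le2\,r^k(x_k)^2.\tag{7}$$

*Proof* The quantities $d^k-\gamma_k$, $r^k$ and $\gamma_k$ are minima of fixed expressions over growing sets. They are therefore nonincreasing, and so is $d^k$. Hence $x_{k+1}$ is admissible at step $k$, and $\sigma_k\ge s^k(x_{k+1})\ge\sigma_{k+1}$.

Let $\ell^k$ be the envelope of the data at step $k$. Lemma 1 gives $\max d^k=f^k-\min\ell^k\ge\gamma_k$. Since $\max d^k>\varepsilon$, a maximizer of $d^k$ is admissible, so $\sigma_k\ge\max d^k$. This proves $\sigma_k>0$ and $\sigma_k\ge\gamma_k$. The last claim follows from $0\le d^k(x_k)\le r^k(x_k)^2$. □

In particular, each $x_k$ is a new point. Now fix a face $F$ and a set of wells $Z$ for it, and write $\rho=\operatorname{dist}(\cdot,Z)$.

**Lemma 5** *If $F(x_k)=F$ and $y\in S^k\cap F$, then*

$$d^k(x_k)\le\|x_k-y\|^2-\rho(y)^2+\varepsilon+\gamma_k,\tag{8}$$

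$$\max\{\rho(x_k),\rho(y)\}\le3\|x_k-y\|,\qquad\sigma_k\ge\rho(x_k)^2/9.\tag{9}$$

*Proof* Inequality (8) follows from (6) and the definition of $d^k$. We have $d^k(x_k)\ge\varepsilon$, and $\gamma_k\le2\|x_k-y\|^2$ by (7). Thus (8) gives $\rho(y)\le\sqrt3\,\|x_k-y\|$. Since $\rho$ is 1-Lipschitz, the first part of (9) follows. Taking $y$ nearest to $x_k$ and using (7) gives the second. □

### 3.2 Bounding the number of evaluations

**Lemma 6** *For each $z\in Z$, at most $1+60\cdot25^n$ iterates satisfy $F(x_k)=F$ and $\rho(x_k)=\|x_k-z\|$.*

*Proof* Take $z=0$. At most one iterate equals $0$. Partition the unit sphere into at most $25^n$ sets of diameter at most $1/6$, and group the other iterates by their directions. We show that no group has 61 members.

Let $y,y'$ be distinct members of a group, with norms $a\ge a'$. By (9),

$$a/3\le\|y-y'\|\le a-a'+a'/6,$$

so $a'\le4a/5$. Note that $(4/5)^{10}<1/9$. From 61 members we may therefore select $y_1,\dots,y_7$ whose norms satisfy $a_{i+1}\le a_i/9$.

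For each $i$, at most one of $y_{i+1},\dots,y_7$ is evaluated before $y_i$. Indeed, if two were, then by (7) the later of the two would be chosen with

$$\sigma\le2(2a_{i+1})^2<a_i^2/9.$$

By (9), $y_i$ is chosen afterwards with $\sigma\ge a_i^2/9$, contradicting Lemma 4.

Hence, for $i\le5$, one of $y_{i+1},y_{i+2}$ is evaluated after $y_i$. After renaming, we obtain four points $y_1,\dots,y_4$, evaluated in this order, with $a_{i+1}\le a_i/9$. Write $y_3=x_k$ and $y_4=x_{k'}$. Since $y_4$ is admissible at step $k$, we have $s^k(y_3)\ge s^k(y_4)$. We now estimate the terms in this inequality.

First, $\gamma_{k'}\le2\|y_4-y_3\|^2\le8a_3^2$ by (7). Thus, by Lemma 4,

$$d^k(y_4)\ge d^{k'}(y_4)-\gamma_{k'}+\gamma_k\ge\varepsilon+\gamma_k-8a_3^2.$$

Second, $y_1^Ty_3\ge\frac34a_1a_3$, so (8) with $y=y_1$ gives

$$d^k(y_3)\le\varepsilon+\gamma_k+a_3^2-\tfrac32a_1a_3.$$

Third, $r^k$ is 1-Lipschitz on the relative interior of $F$. It is at most $2a_2$ at $y_3$ and $y_4$, because $y_2\in S^k$. Thus

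$$r^k(y_3)^2-r^k(y_4)^2\le2a_3\cdot4a_2.$$

Combining these estimates,

$$0\le s^k(y_3)-s^k(y_4)\le9a_3^2+8a_2a_3-\tfrac32a_1a_3\le\big(\tfrac19+\tfrac89-\tfrac32\big)a_1a_3<0,$$

a contradiction. □

**Theorem 1** *Let $f\in\mathcal F$ and $\varepsilon\ge0$, and suppose that $H(f,\varepsilon)$ is finite. Algorithm 1 stops with an $\varepsilon$-certificate after at most $61\cdot25^nH(f,\varepsilon)$ evaluations. In particular, whenever $m(f,\varepsilon)$ is finite, it uses at most*

$$\big(C\,m(f,\varepsilon)/n\big)^{\lceil n/2\rceil}$$

*evaluations, where $C$ is an absolute constant.*

*Proof* Each vertex costs one evaluation and contributes 1 to $H$. For the other faces, sum Lemma 6 over a smallest set of wells. The second bound follows from Lemma 3, since $\binom{m+1}{\nu}\le(e(m+1)/\nu)^\nu$ and $n\le2\nu$. □

**Remark 1** The proofs use only that $S^{k+1}\supseteq S^k\cup\{x_k\}$. The bound on the number of iterations is thus unchanged if further points are evaluated in step 4, for example those proposed by the surrogate search of [4] with any interpolant.

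**Remark 2** If $f$ is the minimum of $q$ unknown quadratics with Hessian $2I$, their minimizers on $F$ form a set of wells with $\varepsilon=0$. On a box, Algorithm 1 therefore finds and certifies the exact minimum in at most $61\cdot75^nq$ evaluations.

## 4 Exploiting a margin in $K$

Let $\chi(L)$ be the largest number of faces containing a single vertex. For a box, or any simple polytope, $\chi(L)=2^n$.

We use the well-separated pair decomposition of [7] in the following form. For every finite $S\subset\mathbb R^n$, there are at most $C_n|S|$ ordered pairs $(a,b)$ of points of $S$ such that, for any distinct $y_0,y_1\in S$, some pair satisfies

$$\max\{\|a-y_0\|,\|b-y_1\|\}\le\|y_0-y_1\|/4.$$

**Theorem 2** *Suppose that $f\in\mathcal F$ and that $f-\theta\|x\|^2$ is concave, where $0\le\theta<1$. Then Algorithm 1, which does not use $\theta$, performs at most*

$$C_n\,\chi(L)\,(1-\theta)^{-n/2}\,m(f,\varepsilon)$$

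*evaluations, where $C_n$ depends only on $n$.*

*Proof* Put $\delta=1-\theta$, and let $S$ be a smallest certificate. By Theorem 1, it suffices to prove $H_F\le C_n\delta^{-n/2}|S\cap F|$ for each face $F$.

Let $x\in F\setminus S$, let $\lambda$ attain the maximum in (5) for the data on $S$, and put $e=\sum_y\lambda_y\|y-x\|^2$. The analogue of (4) with constant $\theta$ gives

$$f(x)\ge\ell(x)+\delta e\ge f^*-\varepsilon+\delta e.\tag{10}$$

Let $y_0\in S\cap F$ be nearest to $x$, and put $t=\|x-y_0\|$, so that $e\ge t^2$. Since $\sum_y\lambda_y\|y-y_0\|\ge t$, the points with $\|y-y_0\|\ge t/2$ contribute at least $t/2$ to this sum. Among all such points of $S\cap F$, let $y_1$ be nearest to $y_0$, and put $T=\|y_1-y_0\|$. By (3),

$$tT/2\le\sum_y\lambda_y\|y-y_0\|^2=e+t^2\le2e.$$

Take the pair $(a,b)$ associated with $y_0,y_1$ in the decomposition of $S\cap F$. Then $D=\|a-b\|$ lies in $[T/2,3T/2]$. Since $\|a-y_0\|<T$, the choice of $y_1$ forces $\|a-y_0\|<t/2$. Hence $\|x-a\|\le6D$ and $D\|x-a\|\le9e$.

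By (10), it is now enough to take as wells $S\cap F$ together with, for each pair, a set $Z_{a,b}$ such that

$$\operatorname{dist}(x,Z_{a,b})^2\le\delta D\|x-a\|/9\qquad\text{whenever }\|x-a\|\le6D.$$

The point $a$ suffices for $\|x-a\|\le\delta D/9$. For each $u=6D2^{-i}>\delta D/9$, $i\ge0$, add a net of spacing $(\delta Du/18)^{1/2}$ in the shell $u/2<\|x-a\|\le u$. This net has at most $C_n(u/(\delta D))^{n/2}$ points. Summing the geometric series gives $|Z_{a,b}|\le C_n\delta^{-n/2}$. □

## 5 Sharpness of the exponent

**Definition 4** A possibly randomized algorithm is **$\varepsilon$-correct** if, for every $f\in\mathcal F$, with probability at least $2/3$ it stops and returns an evaluated point $\hat x$ with $f(\hat x)\le f^*+\varepsilon$. An evaluation at $x$ **serves** a point $z$ if

$$f(x)\ge\|x-z\|^2-2\varepsilon.\tag{11}$$

**Lemma 7** *Let $\varepsilon>0$, let $f\in\mathcal F$ be nonnegative, and let $z\in L$. An $\varepsilon$-correct algorithm run on $f$ serves $z$ with probability at least $2/3$. This remains true if each evaluation reveals the germ of the function at the point evaluated.*

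*Proof* The function $g=\min\{f,\|x-z\|^2-2\varepsilon\}$ belongs to $\mathcal F$, and equals $f$ outside the closed set (11). The runs on $f$ and $g$ thus coincide until this set is first queried. A correct output for $g$ satisfies $g(\hat x)\le-\varepsilon<f(\hat x)$, and so lies in this set. □

### 5.1 Few balls with many holes

For a ball $B$ with center $c_B$ and radius $R_B$, write $\operatorname{pow}_B(z)=\|z-c_B\|^2-R_B^2$.

We construct balls from spherical caps. Let $\Sigma$ be an $n$-dimensional sphere, let $P\in\Sigma$, and let $\Omega$ be the complement in $\Sigma$ of a small open cap about $P$. Let $\Pi$ be the stereographic projection from $P$, followed by a similarity which places $\Pi(\Omega)$ in the interior of $L$.

If $Q$ is affine with $Q(P)>0$, a nonempty cap $\{X\in\Sigma \mid Q(X)\le0\}$ is mapped to a ball $B$, and

$$\operatorname{pow}_B(\Pi(X))=\frac{c_\Pi}{\|X-P\|^2}\cdot\frac{Q(X)}{Q(P)},\tag{12}$$

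where $c_\Pi>0$ does not depend on $Q$. Indeed, in standard coordinates $X=(2x,\|x\|^2-1)/(1+\|x\|^2)$, and $(1+\|x\|^2)Q(X)$ equals $Q(P)\|x\|^2$ plus an affine function of $x$.

**Lemma 8** *Let $T\subset O$, with $T$ compact and nonempty and $O$ open. There is a finite family of closed balls, disjoint from $T$, such that each $x\in L\setminus O$ lies in a ball centered in $F(x)$.*

*Proof* For each face $F$, the compact set $F\setminus O$ is covered by finitely many open balls with centers $y\in F\setminus O$ and radii $\operatorname{dist}(y,T)/2$. Take their closures. □

The next lemma rests on the classical fact that a product of regular polygons is inscribed in a sphere and has few facets but many vertices. Unions of equal balls with the same order of holes are constructed in [11]. Here each hole must be a single point.

**Lemma 9** *There are $z_0\in L$, $\tau>0$ and $m_1$, depending only on $L$, with the following property. For each positive multiple $q$ of 4 there is a set $Z$ of $(q/2+1)^\nu$ points such that, whenever $\|t\|\le\tau$, we have $Z+t\subset L$, and $L$ is covered facewise by at most $\nu q+m_1$ balls whose interiors avoid $(Z+t)\cup\{z_0\}$.*

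*Proof* Write $X\in\mathbb R^{n+1}$ as $\nu$ blocks $X_i\in\mathbb R^2$, followed, when $n$ is even, by one scalar $X_*$. Conditions on $X_*$ are omitted when $n$ is odd. Let $P$ have $P_i=(-1,0)$ and $P_*=-1$, and let $\Sigma$ be the sphere through $P$ centered at the origin.

Let $U\subset\Sigma$ be the open set on which $X_*$ and the first coordinate of each block are positive. Let $T\subset U$ be the compact set on which $X_*=1$ and each block is a unit vector with angle in $[-\pi/4,\pi/4]$.

Consider the cap $X_*\ge1$ and the $\nu q$ caps

$$u^TX_i\ge\cos\big(\pi/(2q)\big),$$

where $u$ ranges over the $q$ unit vectors whose angles are odd multiples of $\pi/(2q)$ in $(-\pi/2,\pi/2)$. These caps cover $U$, since at each point of $U$ some block has norm at least 1 or $X_*\ge1$. They are at distance at least $1/2$ from $P$, so $\Omega$ may be chosen to contain them for all $q$.

Let $Z$ be the image under $\Pi$ of the points of $T$ whose angles are all multiples of $\pi/q$. None of these points satisfies a cap inequality strictly. By (12), $Z$ avoids the interiors of the corresponding balls.

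Choose $z_0$ in the interior of $L$, outside $\Pi(\Omega)$. For small $r$, the $2n$ balls of radius $r$ centered at $z_0\pm re_i$ lie in the interior of $L$, miss $\Pi(\Omega)$, and cover an open neighborhood $O_0$ of $z_0$. Choose an open set $O_1\supset\Pi(T)$ whose closure lies in $\Pi(U)$, and apply Lemma 8 to $\Pi(T)\cup\{z_0\}\subset O_1\cup O_0$. Call the resulting balls, together with the $2n$ small ones, fixed.

For $\tau$ small and $\|t\|\le\tau$, we have $O_1\subset\Pi(U)+t$ and $\Pi(\Omega)+t\subset L\setminus\{z_0\}$, and the fixed balls miss $\Pi(T)+t$. The fixed balls, together with the images of the caps translated by $t$, form the required covering. □

### 5.2 Hiding the certificate

To serve many holes at once, an algorithm must evaluate almost exactly on a bisector of $Z+t$. We arrange that each evaluation reveals only one more digit of $t$, in the spirit of the resisting oracles of [16].

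**Theorem 3** *For every $L$ there is an $m_0$ such that, for each $m\ge m_0$, there is an $\varepsilon_0>0$ with the following property. For every $\varepsilon$-correct algorithm with $\varepsilon\le\varepsilon_0$, there is an $f\in\mathcal F$ with $m(f,\varepsilon)\le m(f,0)\le m$ on which the expected number of evaluations is at least*

$$\tfrac12\big(m/(4\nu)\big)^{\nu},\qquad\nu=\lceil n/2\rceil.$$

*This holds even if evaluations reveal germs.*

*Proof* For large $m$, choose a multiple $q$ of 4 with $m/(2\nu)\le q\le(m-m_1-1)/\nu$. Take $Z$ from Lemma 9, and put $J=|Z|\ge(m/(4\nu))^\nu$.

Let $\rho_1(x)\le\rho_2(x)$ be the two smallest distances from $x$ to points of $Z$. For $0\le\alpha\le1/2$, define

$$\Gamma=\rho_2^2-\rho_1^2,\qquad\varphi_\alpha=\rho_1^2+\alpha\Gamma=\min_{z\ne z'}\big[(1-\alpha)\|x-z\|^2+\alpha\|x-z'\|^2\big].$$

Let $\Lambda$ be a common Lipschitz constant of the functions $\|x-z\|^2$, $z\in Z$, on the $\tau$-neighborhood of $L$. It is also one for each $\varphi_\alpha$.

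Let $\xi_1,\dots,\xi_J$ be independent and uniform in the unit ball, and let $\beta\in(0,1/2]$ be chosen below. For $1\le s\le J$, put

$$t_s=\tau\sum_{i\le s}\beta^i\xi_i,\qquad u_s=2\Lambda\tau\beta^{s+1},\qquad h_s(x)=\varphi_{s/(2J)}(x-t_s)+u_s.$$

Then $\|t_s\|\le\tau$, and $\Lambda\|t_{s'}-t_s\|\le u_s$ for $s'\ge s$. Set $t=t_J$, $\varepsilon_0=u_J$, and

$$f_s=\min\{\|x-z_0\|^2,h_1,\dots,h_s\},\qquad f=f_J.$$

An algorithm which is correct for a smaller accuracy is also $\varepsilon_0$-correct, so we may assume $\varepsilon=\varepsilon_0$.

As a minimum of quadratics with Hessian $2I$, the function $f$ belongs to $\mathcal F$. Also $f(z_0)=0$ and $h_s(x)\ge\rho_1(x-t)^2$. Thus $f$ dominates the squared distance to $(Z+t)\cup\{z_0\}$. By Lemma 2, the point $z_0$ and the centers from Lemma 9 form a 0-certificate, so $m(f,0)\le m$.

For $s\le J$, call the $s$th evaluation point $x$ **safe** if $\Gamma(x-t_s)>8Ju_s$. A safe evaluation has two properties.

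First, for $s'>s$,

$$h_{s'}(x)\ge h_s(x)+\Gamma(x-t_s)/(2J)-2u_s>h_s(x).$$

Hence $f$ and $f_s$ have the same germ at $x$.

Second, if the evaluation serves $z+t$ with $z\in Z$, then

$$\|x-t_s-z\|^2\le h_s(x)+u_s+2\varepsilon\le\big(\rho_1^2+\Gamma/2\big)(x-t_s)+4u_s<\rho_2(x-t_s)^2.$$

Thus $z$ is the unique point of $Z$ nearest to $x-t_s$, and at most one point of $Z+t$ is served.

Now simulate the first $J$ evaluations of the algorithm, answering the $s$th from $f_s$. In this simulation, the $s$th point $x$ is independent of $\xi_s$. Let $\omega$ be the minimum distance between points of $Z$. Then $\Gamma$ is at least $2\omega$ times the distance to the union of the bisectors of pairs of points of $Z$, of which there are fewer than $J^2$.

If $x$ is unsafe, $\xi_s$ therefore lies within $8J\Lambda\beta/\omega$ of one of at most $J^2$ hyperplanes determined by the past. For sufficiently small $\beta$, this has probability at most $1/(6J)$. With probability at least $5/6$, all simulated evaluations are thus safe. By the first property, the simulation then agrees with the true run.

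Let $N$ be the number of evaluations in the true run, and let $M\le J$ be the number of points of $Z+t$ served. On the event just described, $M\le N$. By Lemma 7,

$$2J/3\le\mathbb EM\le\mathbb EN+J/6.$$

Hence $\mathbb EN\ge J/2$, and the same bound holds for some fixed value of $(\xi_1,\dots,\xi_J)$. □

**Remark 3** All of these functions have the same minimizer $z_0$ and the same minimum value. Their difficulty lies entirely in the certification.

## 6 A gap at polynomial accuracy

The accuracy $\varepsilon_0$ in Theorem 3 is exponentially small in the lower bound. This leaves open whether some algorithm loses only a power of $\log(1/\varepsilon)$. We now exclude this for $n\ge4$, by hiding the certificate among many candidates which must be tested almost one at a time. In this section, evaluations return function values only.

**Theorem 4** *Let $j\ge2$, $n\ge n_j=\binom{j+2}{2}-2$, and $L=[-1,1]^n$. There are $c,C>0$, depending only on $n$, with the following property. For every $0<\varepsilon<c$ and every $\varepsilon$-correct algorithm, there is an $f\in\mathcal F$ such that $f-(1-c\varepsilon)\|x\|^2$ is concave,*

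$$m(f,\varepsilon)\le C\varepsilon^{-1/2}\log(1/\varepsilon),$$

*and the expected number of evaluations on $f$ is at least $c\,\varepsilon^{-(j+1)/4}/\log^2(1/\varepsilon)$.*

Note that $n_2=4$, and that $j$ may be taken of order $\sqrt n$.

*Proof* We first take $n=n_j$. Let $w>0$ be small, and put $\eta=\log(1/w)$. All constants depend only on $n$.

*Step 1: from slabs to balls.* Let $\Sigma$ be the $n$-sphere of symmetric $(j+1)\times(j+1)$ matrices with $\operatorname{tr}X=\operatorname{tr}X^2=1$, and let $P=\frac2{j+1}I-e_0e_0^T$. Let $U\subset\Sigma$ be the open set of matrices

$$X=X_{00}\begin{bmatrix}1&p^T\\p&pp^T+G\end{bmatrix},\qquad X_{00}>0,\quad\|p\|<\tfrac1{2j},\quad\|G\|<\tfrac1{2j},$$

where $\|G\|$ is the operator norm. The matrices with $G=0$ and $\|p\|\le1/(4j)$ form a compact piece $T\subset U$ of the Veronese manifold. Denote their images under $\Pi$ by $z(p)$.

A **slab** is a pair $B=(l,a)$, where $l\in\mathbb R^j$ is a unit vector and $a^2\le1/(j+1)$. Its cap is defined by

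$$Q_B(X)=(-a,l)^TX(-a,l)-w^2X_{00}\le0.$$

The linear forms $Q_B$ have bounded norm, and $Q_B(P)\ge1/(j+1)$. We may thus choose $\Omega$, independently of $w$, to contain $U$ and all the caps. We identify each slab with the ball to which its cap projects. On $U$,

$$Q_B(X)=X_{00}\big[(l^Tp-a)^2-w^2+l^TGl\big].\tag{13}$$

By (12), it follows that

$$\operatorname{pow}_B(z(p))\ge c\,(l^Tp-a)^2-Cw^2.\tag{14}$$

Apply Lemma 8 to $\Pi(T)\subset\Pi(U)$. The resulting **fixed** balls satisfy $\operatorname{pow}_B(z(p))\ge c$.

We claim that each $X\in U$ lies in the cap of a uniformly random slab with probability at least $cw$. The identity $(\operatorname{tr}X)^2=\operatorname{tr}X^2$ reads

$$2(1+\|p\|^2)\operatorname{tr}G+(\operatorname{tr}G)^2=2p^TGp+\operatorname{tr}G^2.$$

It implies $\operatorname{tr}G\le\|G\|/2$, and hence $\lambda_{\min}(G)\le-\|G\|/(2j)$. Thus $l^TGl\le0$ for a fraction at least $c$ of the directions $l$. For each of these, (13) is nonpositive whenever $|l^Tp-a|\le w$. This proves the claim.

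*Step 2: the candidates.* Draw $V=\lceil w^{-(j+1)/2}\rceil$ independent uniform slabs. Declare each **active** independently with probability $\pi_0=C_0\eta/(wV)$, and let $\mathcal A$ be the set of active slabs.

The $\varepsilon$-net theorem [14] states that, for a family of sets of bounded VC dimension, a sample of size $C\delta^{-1}\log(1/\delta)$ meets every member of measure at least $\delta$ with probability at least $0.99$. The sets $\{B \mid Q_B(X)\le0\}$, $X\in U$, have bounded VC dimension, since $Q_B(X)$ is linear in $X$. For large $C_0$, the following event therefore has probability at least $0.9$:

(A) The active caps cover $U$, and $|\mathcal A|\le2C_0\eta/w$.

Say that a slab is **close** to a set $E\subset\mathbb R^j$ if $|l^Tp-a|\le C_1w$ for all $p\in E$. The constant $C_1$ is fixed in Step 4, independently of $C_0$ and of the number $r$ below. For $r=C_2\eta$ with $C_2$ large, the following event also has probability at least $0.9$:

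(B) No convex subset of the unit ball with volume at least $1/V$ has more than $r$ candidates close to it.

To see this, note that such a set contains an ellipsoid of volume at least $c/V$, whose semiaxes are then at least $c/V$. After halving this ellipsoid and rounding its center and matrix, it may be taken from a fixed family of $V^{C}$ ellipsoids.

Let $b_1\ge\dots\ge b_j$ be the semiaxes of one of them. A close slab must have $|l_i|\le C_1w/b_i$ along the $i$th axis, and $a$ in an interval of length $2C_1w$ determined by $l$. It can exist only if $b_j\le C_1w$. The probability of closeness is therefore at most

$$Cw\prod_{i<j}(w/b_i)\le Cw^{j+1}V\le C/V.$$

More than $r$ candidates are close with probability at most $(C/r)^r$. A union bound over the family gives (B).

Fix candidates which satisfy (B), and for which (A) has conditional probability at least $1/2$. Only $\mathcal A$ remains random.

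*Step 3: the functions.* Define

$$f_{\mathcal A}(x)=\max\sum_B\lambda_B\big(R_B^2-\|c_B-x\|^2\big).\tag{15}$$

Here $B$ ranges over the candidates and the fixed balls. The maximum is over convex combinations with $\sum_B\lambda_Bc_B=x$, subject to $\lambda_B\le1/(4r)$ for every inactive candidate.

This linear program is feasible, because the vertices of $L$ are centers of fixed balls. The function $f_{\mathcal A}-\|x\|^2$ is concave and piecewise affine, so $f_{\mathcal A}\in\mathcal F$. By (3), an optimal $\lambda$ satisfies, for all $z$,

$$f_{\mathcal A}(x)=\|x-z\|^2-\sum_B\lambda_B\operatorname{pow}_B(z).\tag{16}$$

Suppose that (A) holds. The active and fixed balls then cover $L$ facewise, so $f_{\mathcal A}\ge0$ by Lemma 1. They satisfy $f_{\mathcal A}(c_B)\ge R_B^2$, and (14) and (16) give $f_{\mathcal A}(z(0))\le Cw^2$.

Put $\theta=1-w^2$, $f=\theta f_{\mathcal A}$ and $\varepsilon=C_3w^2$. The radii are bounded. For large $C_3$, Lemma 2 thus shows that the centers of these balls, together with a minimizer of $f$, form an $\varepsilon$-certificate. Hence $m(f,\varepsilon)\le C\eta/w$.

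*Step 4: the cost of a search.* Let $\bar N$ be the largest expected number of evaluations on $f$, over the sets $\mathcal A$ satisfying (A). We may assume that $\bar N$ is finite. For every $\mathcal A$, halt the algorithm after $N=\lceil10\bar N\rceil$ evaluations.

We reveal $\mathcal A$ only as needed. To evaluate at $x$, solve (15) with the bound $1/(4r)$ imposed on every candidate not yet known to be active. Then test the untested candidates whose bounds are attained, of which there are at most $4r$. If one is active, repeat. Otherwise $\lambda$ is also optimal for the true $\mathcal A$, since dropping constraints that are not tight preserves optimality in a linear program.

Let $Y$ be the number of active candidates found. There are at most $4r(N+Y)$ tests, each positive with probability $\pi_0$ independently of the past. For small $w$ we have $4r\pi_0\le1/2$, and so

$$\mathbb EY\le8r\pi_0N.\tag{17}$$

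Consider an evaluation at $x$, with final weights $\lambda$. By (14) and (16), every $p$ with $\|p\|\le1/(4j)$ and

$$f_{\mathcal A}(x)\ge\|x-z(p)\|^2-2\varepsilon\tag{18}$$

belongs to the convex set

$$E=\Big\{p\ \Big|\ \|p\|\le\tfrac1{4j},\ \sum_{\text{candidates}}\lambda_B(l^Tp-a)^2+\sum_{\text{fixed}}\lambda_B\le Cw^2\Big\}.$$

Suppose that $E$ has positive volume, and take a simplex of maximal volume in it. Sum the defining inequality over the $j+1$ vertices of this simplex. By Markov's inequality, candidates of total weight at least $1/2$ satisfy $|l^Tp-a|\le Cw$ at all these vertices. By maximality, the barycentric coordinates of the points of $E$ lie in $[-1,1]$. These candidates are therefore close to $E$ for a suitable constant, which we take as $C_1$.

If one of them has been found active, $E$ lies in the region $|l^Tp-a|\le C_1w$ of that candidate, which has volume at most $Cw$ within the unit ball. Otherwise each has weight at most $1/(4r)$. There are then at least $2r$ of them, and (B) gives $\operatorname{vol}E<1/V$.

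Let $M$ be the volume of the set of $p$, with $\|p\|\le1/(4j)$, which satisfy (18) for some evaluation. We have shown that $M\le N/V+CwY$. By (17),

$$\mathbb EM\le C\eta^2N/V.$$

On the other hand, when (A) holds we have $0\le f\le f_{\mathcal A}$, so serving $z(p)$ implies (18). By Lemma 7 and Markov's inequality, each $z(p)$ is then served with probability at least $2/3-1/10$. Hence $\mathbb EM\ge c$, and $\bar N\ge cV/\eta^2$. This is the stated bound.

*Step 5: higher dimensions.* For $n>n_j$, use the function $\theta\big(f_{\mathcal A}(x)+\|x'\|^2\big)$, with $x'\in[-1,1]^{n-n_j}$. Replace each ball of the covering by the balls with centers $(c_B,\pm1,\dots,\pm1)$ and squared radius $R_B^2+n-n_j$. These cover the cube facewise. The certificate bound thus persists if $C_3$ is taken large enough from the start.

An $\varepsilon$-correct algorithm in dimension $n$, applied to $g(x)+\theta\|x'\|^2$, gives an $\varepsilon$-correct algorithm for $g$ in dimension $n_j$. The lower bound therefore persists as well. □

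## 7 Conclusions

This paper has compared the cost of finding a certificate of global optimality with the size $m$ of the smallest one, under a one-sided curvature bound.

- Algorithm 1 uses at most $(Cm/n)^{\lceil n/2\rceil}$ evaluations, for every function, polytope and accuracy. Any surrogate search may be interleaved with it without increasing the bound on its iterations.
- For large $m$ and small $\varepsilon$, this is optimal in the worst case, up to the value of $C$. A constant-factor guarantee over the whole class exists only in dimensions one and two.
- A relative margin $1-\theta$ in the curvature bound restores a constant factor, $C_n(1-\theta)^{-n/2}$ on simple polytopes.
- On cubes with $n\ge\binom{j+2}{2}-2$ and $j\ge2$, no algorithm can reduce the exponent $n/2$ in this factor below $(j-1)/4$.

The exact exponent in the last statement remains open, as does the existence of a polynomial gap at polynomial accuracy for $n=3$. The results do not address a known two-sided bound on the Hessian, under which the certificates are different. The upper bounds are proved for Algorithm 1, and not for the unmodified algorithms of [4].
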